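# Necessary and sufficient moment conditions for online gradient descent in functional data learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of kernel-based online gradient descent for the functional linear model assumes that the predictor $X$ has bounded kurtosis. Chen, Tang, Fan and Guo asked whether this assumption is technical or intrinsic. We determine the intrinsic condition. With step-sizes of order $n^{-\mu}$, the expected excess prediction risk tends to zero for every square integrable slope and every injective kernel of trace at most one if and only if
$$\mathbb E[\langle u,X\rangle^2\langle v,X\rangle^2]\le c\,(\mathbb E\langle v,X\rangle^2)^{\alpha},\qquad \alpha=\max\Big\{0,\frac{1-2\mu}{1-\mu}\Big\},$$
for all unit functions $u,v$. The same condition characterizes the known convergence rates. For slopes in the reproducing kernel Hilbert space, a strictly weaker condition is necessary and sufficient. These results hold in both the online and the finite-horizon settings. In the latter we also give an exact criterion for each single kernel, which covers least-squares stochastic gradient descent in any separable Hilbert space.

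**Keywords:** functional linear model, online learning, gradient descent, moment conditions, necessary and sufficient conditions

## 1 Introduction

We consider the functional linear model
$$Y=\int_{\mathcal T}X(t)\beta^*(t)\,dt+\varepsilon .\tag{1}$$
The set $\mathcal T$ is a compact subset of a Euclidean space, and the slope $\beta^*$ belongs to $(L^2(\mathcal T),\langle\cdot,\cdot\rangle,\|\cdot\|)$. The predictor $X$ is a centered random element of this space with $0<\mathbb E\|X\|^2<\infty$. The noise $\varepsilon$ is centered, independent of $X$, and has variance $\sigma^2<\infty$. Put $L_C=\mathbb E[X\otimes X]$ and
$$b(v)=\mathbb E\langle v,X\rangle^2,\qquad Q(u,v)=\mathbb E[\langle u,X\rangle^2\langle v,X\rangle^2]\in[0,\infty].$$
The excess prediction risk of the functional $\langle\beta,\cdot\rangle$ is $b(\beta-\beta^*)$.

Let $L_K$ be the integral operator of a positive semi-definite kernel $K$, and let $\mathcal H_K=L_K^{1/2}(L^2(\mathcal T))$. Given independent copies $(X_k,Y_k)$ of $(X,Y)$, the algorithm of Chen, Tang, Fan and Guo [4] is
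$$\beta_1=0,\qquad \beta_{k+1}=\beta_k-\gamma_k(\langle\beta_k,X_k\rangle-Y_k)L_KX_k .\tag{2}$$
We write $\mathcal E_k=b(\beta_k-\beta^*)$. For $\gamma_0>0$ and $0<\mu<1$ there are two choices of step-sizes.

- In the *online* setting, $\gamma_k=\gamma_0k^{-\mu}$ for all $k$.
- In the *finite-horizon* setting, the sample size $n$ is known and $\gamma_k=\gamma_0n^{-\mu}$ for $k\le n$.

The scale of $K$ can be absorbed into $\gamma_0$. We therefore work with the set $\mathcal K$ of positive semi-definite operators $L_K$ with $\operatorname{tr}L_K\le1$. It contains a multiple of every Mercer (that is, continuous) kernel.

The analysis in [4] uses two assumptions.

**(A1)** $L_C^{1/2}\beta^*=\mathscr L^\theta g^*$ for some $g^*\in L^2(\mathcal T)$, where $\mathscr L=L_C^{1/2}L_KL_C^{1/2}$.

**(A2)** $Q(v,v)\le c\,b(v)^2$ for all $v\in L^2(\mathcal T)$.

With $\theta>0$ and $\mu=2\theta/(2\theta+1)$, they give $\mathbb E\mathcal E_{n+1}=O(n^{-\mu}\log n)$, where $\theta\le1/2$ in the online setting. For $\theta<1/2$ and a suitable kernel, every $\beta^*\in L^2(\mathcal T)$ satisfies (A1), so prediction needs no regularity of the slope. Whether (A2) is technical or intrinsic for the convergence of (2) is left open in [4].

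Assumption (A2) comes from the batch theory [13, 3], and it has been retained in later work on online algorithms [7, 10, 8]. Work on least-squares stochastic gradient descent with a feature vector $Z$ assumes that $Z$ is bounded [12], that $\mathbb E[\|Z\|^2Z\otimes Z]\preceq c\,\mathbb E[Z\otimes Z]$ [1, 6], or related fourth-moment inequalities [2, 11, 9]. All of these are sufficient conditions. In finite dimension, Défossez and Bach [5] determined the largest stable constant step-size from the operator that propagates second moments, and we use that operator below. In finite dimension, however, finite fourth moments already imply (A2). We know of no earlier necessary and sufficient condition for (2) in infinite dimension.

Throughout the paper, $\alpha=\max\{0,(1-2\mu)/(1-\mu)\}$. We shall show that the intrinsic conditions are the following.

**(B1)** There is $c<\infty$ such that $Q(u,v)\le c\,b(v)^\alpha$ whenever $\|u\|=\|v\|=1$.

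**(B2)** There is $c<\infty$ such that $Q(v,v)\le c\,b(v)^\alpha\log^{1-\alpha}(e+1/b(v))$ whenever $\|v\|=1$ and $b(v)>0$.

## 2 Main Results

The first theorem answers the question of [4]. Like (A2), condition (B1) concerns only the law of $X$.

**Theorem 1.** *Let $0<\mu<1$ and $\sigma\ge0$. In either setting, the following are equivalent.*

*(a) Condition (B1) holds.*

*(b) There is $\gamma_0>0$ such that $\mathbb E\mathcal E_{n+1}\to0$ for every injective $L_K\in\mathcal K$ and every $\beta^*\in L^2(\mathcal T)$.*

*(c) There are $\gamma_0>0$ and $C<\infty$ such that $\mathbb E\mathcal E_{n+1}\le C(\|\beta^*\|^2+\sigma^2)$ for every Mercer kernel in $\mathcal K$, every $\beta^*\in L^2(\mathcal T)$ and every $n$.*

*If (B1) fails, then for every $\gamma_0>0$ there are an injective $L_K\in\mathcal K$ and a slope for which $\limsup_n\mathbb E\mathcal E_{n+1}=\infty$.*

The condition needed for mere convergence already gives the rates of [4].

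**Theorem 2.** *Let $\theta>0$ and $\mu=2\theta/(2\theta+1)$, so that $\alpha=\max\{0,1-2\theta\}$. In the online setting suppose that $\theta<1/2$. If (B1) holds and $\gamma_0$ is small enough, then there is $C<\infty$ such that*
$$\mathbb E\mathcal E_{n+1}\le C\big(\|g^*\|^2+\|\beta^*\|^2+\sigma^2\big)\,n^{-2\theta/(2\theta+1)}\tag{3}$$
*for all $n$, all $L_K\in\mathcal K$ and all slopes satisfying (A1). Conversely, if such a bound holds for some $\gamma_0>0$, even only over the Mercer kernels in $\mathcal K$, then (B1) holds.*

The next theorem treats the slopes $\beta^*\in\mathcal H_K$ studied in [13, 3].

**Theorem 3.** *Let $0<\mu<1/2$ and $\sigma>0$, and consider either setting.*

*(a) If (B2) holds and $\gamma_0$ is small enough, then $\mathbb E\mathcal E_{n+1}=O(n^{-\mu})$ for every $L_K\in\mathcal K$ and every $\beta^*\in\mathcal H_K$.*

*(b) If (B2) fails, then for every $\gamma_0>0$ there is an injective $L_K\in\mathcal K$ such that, for every slope,*
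$$\limsup_{n\to\infty}\frac{\log\mathbb E\mathcal E_{n+1}}{\log n}=\infty.\tag{4}$$

Finally, fix one bounded positive semi-definite operator $L_K$. The choice $L_K=I$ gives ordinary least-squares stochastic gradient descent. Put $Z=L_K^{1/2}X$ and $\Sigma=\mathbb E[Z\otimes Z]$. Let $P_1$ be the spectral projection of $\Sigma$ for $(1/2,\infty)$, and let $P_i$ be the one for $(2^{-i},2^{1-i}]$ when $i\ge2$. Each has finite rank. Define
$$q_i=\sup\big\{\mathbb E\langle Z,DZ\rangle^2:\ D=P_iDP_i\succeq0,\ \|D\|_{\rm HS}\le1\big\}.$$

**Theorem 4.** *Let $0<\mu<1/2$ and $\sigma>0$, and consider the finite-horizon setting. If*
$$\sup_{i\ge1}\ 2^{i\alpha}\,i^{\alpha-1}q_i<\infty,\tag{5}$$
*then $\mathbb E\mathcal E_{n+1}\to0$ for all small enough $\gamma_0$ and all $\beta^*\in\mathcal H_K$. Otherwise (4) holds for every $\gamma_0>0$ and every slope.*

**Remark 1.** The two conditions exclude different instabilities. The error in a direction $v$ is amplified while $\gamma_kQ(v,v)>2b(v)$, and (B2) says that the total amplification is at most polynomial.

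The second instability comes from the difference between estimation and prediction stressed in [4]. Without a bound on the $\mathcal H_K$ norm of the slope, the mean iterate can travel a distance of order $b(v)^{-1/2}$ along $v$ while its prediction risk stays bounded. This excursion injects noise of order $\gamma_nQ(u,v)/b(v)$ into another direction $u$. Condition (B1) keeps that noise bounded.

**Remark 2.** As in [4], convergence refers to the expected risk. The divergent kernels in Theorems 1 and 3 come from a category argument and need not be continuous. Mercer kernels are covered by Theorems 1(c), 2 and 4, and by the example in Theorem 5(b).

For $\theta\ge1/2$ and the online steps $\gamma_0k^{-1/2}$, Lemma 3 below gives the rate $n^{-1/2+\epsilon}$ under (B1), with $\gamma_0$ depending on $\epsilon$. The logarithm in [4] had already been removed in [7], under (A2) and a capacity condition.

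## 3 Discussions on the Moment Assumptions

The Cauchy–Schwarz inequality and (A2) give $Q(u,v)\le c\,b(u)b(v)$. So (A2) implies (B1), and clearly (B1) implies (B2). When $\mu\ge1/2$, the closed graph theorem shows that (B1) says only that every $\langle u,X\rangle$ has a finite fourth moment. For smaller $\mu$, the critical number of moments is $2/\mu$. This equals $2+1/\theta$ for the step-sizes of Theorem 2.

**Theorem 5.** *Let $0<\mu<1/2$.*

*(a) If $\sup_{\|u\|=1}\mathbb E|\langle u,X\rangle|^{2/\mu}<\infty$, then (B1) holds.*

*(b) There are a predictor with continuous covariance and $\mathbb E\|X\|_\infty^r<\infty$ for all $r<2/\mu$, a Mercer kernel, and a slope in $\mathcal H_K$, with the following property. For $\sigma=0$ and every $\gamma_0>0$, in both settings, $\mathcal E_{n+1}\to\infty$ almost surely.*

*(c) There is a predictor that satisfies (B2) for every $\mu<1/2$ and violates (B1) for every $\mu<1/3$.*

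By (a), every bounded predictor is admissible, whatever its kurtosis. By (b), no fixed number of moments can replace (A2) for all $\theta$. By (c), dispensing with the regularity of the slope requires strictly more of the predictor.

*Proof of Theorem 5.* (a) Hölder's inequality gives
$$Q(u,v)\le b(v)^\alpha\Big(\mathbb E\big[\langle v,X\rangle^2|\langle u,X\rangle|^{2/(1-\alpha)}\big]\Big)^{1-\alpha}.$$
The last expectation is bounded over unit $u,v$, because $2+2/(1-\alpha)=2/\mu$.

(b) On $[0,1]$ let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos(\pi jt)$. For $j\ge1$, let $X=\pm j2^{j/2}\phi_j$ with a fair sign and with probability $p_j$ proportional to $j^22^{-j/\mu}$. The claims about the moments and the covariance follow by summation. Take
$$L_K=\phi_0\otimes\phi_0+\sum_{j\ge1}j^{-2}\phi_j\otimes\phi_j,\qquad \beta^*=\sum_{j\ge1}2^{-j}\phi_j .$$
The $j$th coefficient of $\beta_k-\beta^*$ is multiplied by $1-\gamma_k2^j$ when $X_k$ is parallel to $\phi_j$. Otherwise it does not change.

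Given $n$, let $j$ be the least index with $\gamma_n2^j\ge3$. Each such multiplier up to time $n$ has modulus at least $2$. Their number is binomial with mean $np_j\asymp\log^2n$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely it exceeds $np_j/2$ for all large $n$. Hence $\mathcal E_{n+1}\ge b(\phi_j)4^{-j}2^{np_j}\to\infty$.

(c) With probability $2^{-j}$, $j\ge1$, let $X=\pm2^{j/4}j^{-1/2}\phi_0\pm\phi_j$ with independent fair signs. For a unit function $v=\sum v_j\phi_j$,
$$b(v)=b(\phi_0)v_0^2+\sum_{j\ge1}2^{-j}v_j^2,\qquad Q(v,v)\le8\Big(\frac{\pi^2}{6}v_0^4+\sum_{j\ge1}2^{-j}v_j^4\Big)\le C\,b(v).$$
So (B2) holds. But $Q(\phi_0,\phi_j)=2^{-j/2}/j$ and $b(\phi_j)=2^{-j}$. Thus (B1) fails when $\alpha>1/2$, that is, when $\mu<1/3$. $\square$

## 4 Proofs of the Main Results

The symbols $\lesssim$ and $\asymp$ hide positive constants. Call $f,f'$ *uncorrelated* if $\langle f,L_Cf'\rangle=0$. We can write
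$$L_K=\sum_lf_l\otimes f_l\quad\text{with pairwise uncorrelated }f_l.\tag{6}$$
For example, take $f_l=L_K^{1/2}e_l$ for an orthonormal eigenbasis $\{e_l\}$ of $L_K^{1/2}L_CL_K^{1/2}$.

Given any representation (6), put $\lambda_l=b(f_l)$, $Jw=\sum_lw_lf_l$ for $w\in\ell^2$, $Z=J^*X$ and $\Sigma=\operatorname{diag}(\lambda_l)$. For the example just given, these are the $Z$ and $\Sigma$ of Theorem 4 written in coordinates. We have $JJ^*=L_K$, $\operatorname{ran}J=\mathcal H_K$ and $\sum_l\|f_l\|^2=\operatorname{tr}L_K$. Moreover $\beta_k=Jw_k$, where $w_1=0$ and
$$w_{k+1}=w_k-\gamma_k(\langle\beta_k-\beta^*,X_k\rangle-\varepsilon_k)Z_k.\tag{7}$$
The iterates are integrable, and we denote their means by $\bar w_k$ and $\bar\beta_k$. Set
$$\pi_{k,m}(\lambda)=\prod_{j=k}^m(1-\gamma_j\lambda),\qquad\tau_k=1+\sum_{j<k}\gamma_j .$$

Conditioning on the predictors shows that
$$\mathbb E\mathcal E_{n+1}=B_n(L_K,\beta^*)+V_n(L_K),$$
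where $B_n$ is the value for $\sigma=0$ and $V_n$ is the value for $\beta^*=0$. The function $B_n$ is the expectation of a nonnegative quadratic form in $\beta^*$. By Fatou's lemma, $B_n$ and $V_n$ are lower semicontinuous on $\mathcal K\times L^2(\mathcal T)$, where $\mathcal K$ carries the trace norm.

We start with a two-sided form of the martingale decomposition in [12, 4].

**Lemma 1.** *Let $\gamma_0\|\Sigma\|\le1/2$. Then $\bar\beta_{m+1}-\beta^*=-\pi_{1,m}(L_KL_C)\beta^*$, and*
$$\mathbb E\mathcal E_{m+1}=b(\bar\beta_{m+1}-\beta^*)+\sum_l\sum_{k\le m}\gamma_k^2\lambda_l\,\pi_{k+1,m}(\lambda_l)^2s_{k,l},\tag{8}$$
$$\mathbb E\|w_{m+1}\|^2=\|\bar w_{m+1}\|^2+\sum_l\sum_{k\le m}\gamma_k^2\,\pi_{k+1,m}(\lambda_l)^2s_{k,l},\tag{9}$$
*for numbers $s_{k,l}\in[0,\infty]$ satisfying*
$$\operatorname{Var}\big(\langle f_l,X\rangle\langle\bar\beta_k-\beta^*,X\rangle\big)\le s_{k,l}\le\sigma^2\lambda_l+\mathbb E\,Q(f_l,\beta_k-\beta^*).\tag{10}$$

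*Proof.* The first claim follows by taking expectations in (2). Let $\xi_k$ be $(\langle\beta_k-\beta^*,X_k\rangle-\varepsilon_k)Z_k$ minus its conditional mean given the past, and put $s_{k,l}=\mathbb E\xi_{k,l}^2$. By (7),
$$w_{m+1}-\bar w_{m+1}=-\sum_{k\le m}\gamma_k\pi_{k+1,m}(\Sigma)\xi_k .$$
Second moments of martingale differences add, also when some are infinite. Since $b(Jw)=\sum_l\lambda_lw_l^2$, we obtain (8) and (9). The upper bound in (10) holds because centering reduces the second moment. The lower bound is Jensen's inequality for $\mathbb E[\xi_{k,l}\mid X_k]$. $\square$

**Lemma 2.** *Let $\gamma_0\le1$, $0\le\lambda\le1/\gamma_0$ and $0\le\varrho<1$. With constants depending only on $\mu$ and $\varrho$,*
$$\gamma_k\lesssim\gamma_0\tau_k^{-\mu/(1-\mu)},\qquad\sum_{k\le m}\gamma_k(\lambda+\tau_{m+1}^{-1})\,\pi_{k+1,m}(\lambda)^2\,\tau_k^{-\varrho}\lesssim\tau_{m+1}^{-\varrho}.$$

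*Proof.* We have $\tau_k\lesssim k^{1-\mu}$ in the online setting and $\tau_k\le2n^{1-\mu}$ in the finite-horizon setting. This gives the first bound.

Since $\tau_{k+1}\le2\tau_k$, comparison with an integral gives $\sum_{k\le m}\gamma_k\tau_k^{-\varrho}\lesssim\tau_{m+1}^{1-\varrho}$. This handles the part containing $\tau_{m+1}^{-1}$. It also handles the indices with $\tau_k<\tau_{m+1}/4$, for which $\lambda\pi_{k+1,m}(\lambda)^2\le\lambda e^{-\lambda\tau_{m+1}}\le\tau_{m+1}^{-1}$. For the remaining indices, use the telescoping identity
$$\sum_{k=k_0}^m\gamma_k\lambda\,\pi_{k+1,m}(\lambda)=1-\pi_{k_0,m}(\lambda)\le1.\tag{11}$$
$\square$

The upper bound comes from controlling the prediction and estimation errors together. The estimation error is allowed to grow. Note that (A1) always holds with $\theta=0$.

**Lemma 3.** *Assume (B1), and (A1) with $0\le\theta<1/2$ and $2\theta\le\mu/(1-\mu)$. Put $R=\|g^*\|^2+\|\beta^*\|^2+\sigma^2$. There are $\gamma_*>0$ and $C$, depending only on $\mu$, $\theta$ and the law of $X$, such that*
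$$\mathbb E\mathcal E_{n+1}\le CR\,\tau_{n+1}^{-2\theta}\qquad\text{for all }\gamma_0\le\gamma_*\text{ and }L_K\in\mathcal K .$$

*Proof.* Take $\gamma_0\le\min\{1,1/(2\|L_C\|)\}$. By Lemma 1,
$$L_C^{1/2}(\beta^*-\bar\beta_k)=\pi_{1,k-1}(\mathscr L)\mathscr L^\theta g^*.$$
Also $\bar w_{m+1}=\sum_{k\le m}\gamma_kJ^*L_C(\beta^*-\bar\beta_k)$ and $\|J^*L_C^{1/2}x\|=\|\mathscr L^{1/2}x\|$. On the spectrum of $\mathscr L$,
$$0\le\pi_{1,m}(\lambda)\le e^{-\lambda(\tau_{m+1}-1)},\qquad \sum_{k\le m}\gamma_k\pi_{1,k-1}(\lambda)\le\min\{\tau_{m+1},1/\lambda\}.$$
The spectral theorem therefore gives, for every $\theta\ge0$,
$$b(\bar\beta_{m+1}-\beta^*)\lesssim\|g^*\|^2\tau_{m+1}^{-2\theta},\qquad\|\bar w_{m+1}\|^2\lesssim\|g^*\|^2\tau_{m+1}^{\max\{0,1-2\theta\}}.\tag{12}$$

Let $F_k=\mathbb E\mathcal E_k+\tau_k^{-1}\mathbb E\|\beta_k-\beta^*\|^2$. By homogeneity, (B1) implies that for all $u,v$ and all $\tau>0$,
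$$Q(u,v)\le c\|u\|^2b(v)^\alpha\|v\|^{2-2\alpha}\le c\|u\|^2\tau^{1-\alpha}\big(b(v)+\tau^{-1}\|v\|^2\big).$$
We have $1-\alpha\le\mu/(1-\mu)$ and $\lambda_l\le\|L_C\|\|f_l\|^2$. So (10) and Lemma 2 give
$$\gamma_ks_{k,l}\lesssim\gamma_0\|f_l\|^2\big(F_k+\sigma^2\tau_k^{-2\theta}\big).$$
Insert this in (8) and (9). Use (12), the bounds $\sum_l\|f_l\|^2\le1$ and $\|\beta_k-\beta^*\|^2\le2\|w_k\|^2+2\|\beta^*\|^2$, and Lemma 2 with $\varrho=2\theta$. The result is
$$\tau_{m+1}^{2\theta}F_{m+1}\le C_1R+C_1\gamma_0\max_{k\le m}\tau_k^{2\theta}F_k,$$
where $C_1$ does not depend on $\gamma_0$. Since $F_1\lesssim R$, induction proves the claim when $C_1\gamma_0\le1/2$. $\square$

We next construct the excursion described in Remark 1. For given $\gamma_0$, let $\delta=\min\{1,1/(2\gamma_0\|L_C\|)\}$ and $\mathcal K_\delta=\delta\mathcal K$. Lemma 1 applies to all kernels in $\mathcal K_\delta$.

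**Lemma 4.** *Suppose that (B1) fails. Let $L_0\succeq0$ have finite rank and trace less than $\delta$, and let $N\ge1$. Every neighborhood of $L_0$ in $\mathcal K_\delta$ contains a finite-rank $L_K$ such that $B_n(L_K,h)>N\|h\|^2$ for some $h\ne0$ and some $n\ge N$.*

*Proof.* **Case 1: $Q(u,u)=\infty$ for some $u$.** Take $L_K=L_0+\epsilon\,u\otimes u$ with $\epsilon$ small, and choose a finite representation (6). The function $u$ lies in the span of the $f_l$, so $Q(f_l,f_l)=\infty$ for some $l$. In particular $\lambda_l>0$. For the slope $h=f_l$, the mean error is a nonzero multiple of $f_l$. By (8) and (10), $B_n=\infty$ for every $n$.

**Case 2: $Q(u,u)<\infty$ for all $u$.** By the closed graph theorem, $Q(u,v)\lesssim\|u\|^2\|v\|^2$. Hence $\alpha>0$ and $\mu<1/2$. The operator $L_C$ has infinite rank, since otherwise (A2) would hold.

There is a sequence of pairs $(u,v)$, bounded in norm, along which
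$$Q(u,v)/b(v)^\alpha\to\infty,\qquad b(v)\to0.\tag{13}$$
Constants below are uniform along this sequence. Write $L_0=\sum_{l\le r}f_l\otimes f_l$ as in (6). Fix a three-dimensional space $F$ of functions uncorrelated with all $f_l$, on which $b$ is positive definite.

We first normalize the pairs, using that $Q^{1/2}$ is a seminorm in each variable. Regress $u$ on those $f_l$ with $\lambda_l>0$. The coefficients and the residual $u'$ are bounded. For a fixed, sufficiently large $h_0\in F$, both terms of $u'=(u'+h_0)-h_0$ have variance at least one. Replace $u$ by one of these finitely many pieces and pass to a subsequence. We retain (13) and reach one of two alternatives:

- $u$ is a fixed $f_l$ with $\lambda_l>0$;
- $u$ is bounded and uncorrelated with all $f_l$, and $b(u)\asymp1$.

Next replace $v$ by its residual after regression on $u$ and the $f_l$. This changes $v$ by $O(b(v)^{1/2})$ in norm and does not increase $b(v)$. So (13) still holds.

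Write $b=b(v)$. Choose $h\in F$ uncorrelated with $u$ and $v$, with $b(h)=1$. Then $\|h\|\asymp1$. Define
$$p=v+\sqrt b\,h,\qquad p'=2(v-\sqrt b\,h),\qquad L_K=L_0+\epsilon(u\otimes u+p\otimes p+p'\otimes p').$$
Here $\epsilon>0$ is small and fixed, and $u\otimes u$ is omitted in the first alternative. This is a representation of the form (6). The eigenvalues belonging to $p$ and $p'$ are $2\epsilon b$ and $8\epsilon b$. The eigenvalue $\lambda$ belonging to $u$ satisfies $\lambda\asymp1$.

Take the slope $h=(p-p'/2)/(2\sqrt b)$. By Lemma 1,
$$h-\bar\beta_k=\frac{\rho_k-\rho_k'}{2\sqrt b}\,v+\frac{\rho_k+\rho_k'}2\,h,\qquad\rho_k=\pi_{1,k-1}(2\epsilon b),\quad\rho'_k=\pi_{1,k-1}(8\epsilon b).$$
Let $n=\lceil b^{-1/(1-\mu)}\rceil$. For $n/2<k\le n$, the number $x=2\epsilon b(\tau_k-1)$ stays in a compact subset of $(0,\infty)$. Hence $\rho_k-\rho'_k=e^{-x}-e^{-4x}+o(1)\gtrsim1$.

Since $u$ is uncorrelated with $v$ and $h$, the variance in (10) for the coordinate of $u$ is a constant multiple of $Q(u,h-\bar\beta_k)$. This is $\gtrsim Q(u,v)/b$, because $Q(u,h)$ is bounded and $Q(u,v)/b\to\infty$. Telescoping, with $1-(1-x)^2\le2x$, gives
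$$\sum_{n/2<k\le n}\gamma_k^2\lambda\,\pi_{k+1,n}(\lambda)^2\ge\frac{\gamma_n}2\Big(1-\pi_{\lfloor n/2\rfloor+1,n}(\lambda)^2\Big)\gtrsim\gamma_n\asymp b^{1-\alpha}.$$
By (8) and (13), $B_n(L_K,h)\gtrsim Q(u,v)/b^\alpha\to\infty$. Also $n\to\infty$. $\square$

In the next three lemmas, $0<\mu<1/2$, so that $(1-\alpha)(1-\mu)=\mu$. We discard the coordinates with $\lambda_l=0$, on which $Z$ vanishes. For $\beta^*=Jw^*$, put $S_k=\mathbb E[(w_k-w^*)\otimes(w_k-w^*)]$. On symmetric Hilbert–Schmidt operators define, as in [5],
$$\mathcal Q(D)=\mathbb E[\langle Z,DZ\rangle Z\otimes Z],\qquad T_\gamma D=D-\gamma(\Sigma D+D\Sigma)+\gamma^2\mathcal Q(D).$$
When $\mathcal Q$ is bounded, both maps are self-adjoint, and induction on (7) gives
$$S_{k+1}=T_{\gamma_k}S_k+\gamma_k^2\sigma^2\Sigma,\qquad\mathbb E\mathcal E_k=\operatorname{tr}(\Sigma S_k).\tag{14}$$

Define $a_i$ by $q_i=2^{-i\alpha}a_i^{1-\alpha}$. We shall use the following condition, for some $A<\infty$ and all $i\ge1$:
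$$a_i\le Ai\quad\text{(finite-horizon setting)},\qquad a_1+\dots+a_i\le Ai\quad\text{(online setting)}.\tag{15}$$
Put $\eta=\min\{\mu,1-2\mu\}/4$.

**Lemma 5.** *Assume (15). Then $\mathcal Q$ is bounded. There is $\gamma_*>0$, depending only on $\mu$, $A$ and an upper bound for $\|\Sigma\|$, such that for $\gamma_0\le\gamma_*$,*
$$\max_{k\le n+1}\|S_k\|_{\rm HS}^2=O(n^{1-2\mu-2\eta}).$$

*Proof.* For $D\succeq0$ we have $\|D^{1/2}Z\|\le\sum_i\|D^{1/2}P_iZ\|$. Minkowski's inequality gives
$$\big(\mathbb E\langle Z,DZ\rangle^2\big)^{1/4}\le\sum_iq_i^{1/4}\|P_iDP_i\|_{\rm HS}^{1/2}.\tag{16}$$
Replacing a symmetric $D$ by $|D|$ preserves $\|D\|_{\rm HS}$ and $\operatorname{tr}(\Sigma D^2)$, and does not decrease $\mathbb E\langle Z,DZ\rangle^2$. Since $\sum_iq_i^{1/4}<\infty$, the map $\mathcal Q$ is bounded.

Let $\|D\|_{\rm HS}=1$, and let $j\ge1$ be the least integer with $\operatorname{tr}(\Sigma D^2)>2^{-j}$. Then
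$$\|P_i|D|P_i\|_{\rm HS}^2\le\operatorname{tr}(P_iD^2)\lesssim\min\{1,2^{i-j}\}.$$
Put $\nu=\min\{\alpha,1-\alpha\}$ and $\tilde a_j=\sum_ia_i2^{-\nu|i-j|}$. From (16) and $a_i\le\tilde a_j2^{\nu|i-j|}$,
$$\mathbb E\langle Z,DZ\rangle^2\lesssim2^{-j\alpha}\Big(\sum_ia_i^{(1-\alpha)/4}2^{-\nu|i-j|/4}\Big)^4\lesssim2^{-j\alpha}\tilde a_j^{1-\alpha}.$$
Consequently
$$\kappa(\gamma):=\sup_{\|D\|_{\rm HS}=1}\big(\gamma^2\mathbb E\langle Z,DZ\rangle^2-\gamma\operatorname{tr}(\Sigma D^2)\big)_+\le\sup_j\big(C_1\gamma^22^{-j\alpha}\tilde a_j^{1-\alpha}-\gamma2^{-j}\big)_+ .$$
The $j$th term vanishes unless $\gamma>g_j:=C_1^{-1}(2^j\tilde a_j)^{\alpha-1}$. In that case it is at most a constant times
$$\tilde a_j\,\gamma^{1/\mu}(g_j/\gamma)^{1/\mu-2}.\tag{17}$$

We now sum $\kappa(\gamma_k)$ over $k\le n$. Since $\tilde a_j\lesssim j$, the indices $j>\log_2n$ contribute $O(n^{1-2\mu-\alpha}\log n)=o(1)$.

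In the finite-horizon setting, (17) shows that the other indices contribute $\lesssim\gamma_0^{1/\mu}\max_{j\le\log_2n}\tilde a_j$. In the online setting, put $k_j=(\gamma_0/g_j)^{1/\mu}$. The sum of (17) over $k$ is then at most
$$\tilde a_j\gamma_0^{1/\mu}\sum_{k<k_j}k^{-1}(k/k_j)^{1-2\mu}\lesssim\tilde a_j\gamma_0^{1/\mu},$$
and (15) gives $\sum_{j\le\log_2n}\tilde a_j\lesssim\log n$. So in both settings
$$\sum_{k\le n}\kappa(\gamma_k)\le C_2\gamma_0^{1/\mu}\log n+o(1),\tag{18}$$
where $C_2$ depends only on $\mu$, $A$ and the bound for $\|\Sigma\|$.

Take $\gamma_0\le1$ so small that $2\gamma_0\|\Sigma\|\le1$, $\gamma_0^2\|\mathcal Q\|\le1/2$ and $4C_2\gamma_0^{1/\mu}\le\eta$. For $\gamma\le\gamma_0$,
$$0\le\langle D,T_\gamma D\rangle_{\rm HS}\le(1+\kappa(\gamma))\|D\|_{\rm HS}^2-\gamma\operatorname{tr}(\Sigma D^2).$$
Write $S=S_k$, $S'=S_{k+1}$ and $\gamma=\gamma_k$. By (14) and the Cauchy–Schwarz inequality,
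$$\begin{aligned}2\|S'\|_{\rm HS}^2&=2\langle S',T_\gamma S\rangle_{\rm HS}+2\gamma^2\sigma^2\operatorname{tr}(\Sigma S')\\&\le\langle S,T_\gamma S\rangle_{\rm HS}+\langle S',T_\gamma S'\rangle_{\rm HS}+\gamma\operatorname{tr}(\Sigma S'^2)+\gamma^3\sigma^4\operatorname{tr}\Sigma\\&\le(1+\kappa(\gamma))\big(\|S\|_{\rm HS}^2+\|S'\|_{\rm HS}^2\big)+\gamma^3\sigma^4\operatorname{tr}\Sigma .\end{aligned}$$
As $\kappa(\gamma)\le1/2$, this yields
$$\|S'\|_{\rm HS}^2\le e^{4\kappa(\gamma)}\big(\|S\|_{\rm HS}^2+\gamma^3\sigma^4\operatorname{tr}\Sigma\big).$$
Iterate this bound. By (18), the product of the exponential factors is $O(n^\eta)$. Finally,
$$1+\sum_{k\le n}\gamma_k^3\lesssim(1+n^{1-3\mu})\log n\lesssim n^{1-2\mu-4\eta}\log n,$$
and the claim follows. $\square$

This bound grows with $n$, but it suffices for the small eigenvalues of $\Sigma$. On the large eigenvalues the iteration contracts.

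**Lemma 6.** *Under the conditions of Lemma 5, let $y_k=(\mathbb E\langle Z,S_kZ\rangle^2)^{1/2}$. Then $\max_{k\le n+1}y_k=O(1)$ and $\mathbb E\mathcal E_{n+1}\le y_{n+1}\to0$.*

*Proof.* The inequality $\mathbb E\mathcal E_k=\mathbb E\langle Z,S_kZ\rangle\le y_k$ is immediate. Put $x_{i,k}=\|P_iS_kP_i\|_{\rm HS}$. By duality,
$$\|P_i\mathcal Q(S_k)P_i\|_{\rm HS}\le q_i^{1/2}y_k,\qquad\|P_i\Sigma P_i\|_{\rm HS}\le q_i^{1/2}.$$
So (14) gives
$$x_{i,k+1}\le(1-\gamma_k2^{-i})x_{i,k}+\gamma_k^2q_i^{1/2}(y_k+\sigma^2).\tag{19}$$

Let $I=\{i:2^i\le n^{1-\mu-\eta}\}$. By (15) and Lemma 5, uniformly in $k\le n+1$,
$$\Big(\sum_{i\notin I}q_i^{1/4}x_{i,k}^{1/2}\Big)^4\lesssim n^{-\alpha(1-\mu-\eta)}\,n^{1-2\mu-2\eta}\log n\le n^{-\eta}\log n .$$
Also by (15),
$$\Big(\sum_{i\in I}(n^{-\mu}2^iq_i)^{1/2}\Big)^2\lesssim n^{-\eta(1-\alpha)}\log n .$$

Let $k_0=1$ in the finite-horizon setting and $k_0=\lceil n/2\rceil$ in the online setting. Then $\gamma_k\asymp n^{-\mu}$ for $k_0\le k\le n$. For $i\in I$, iterate (19) from $k_0$ and use (11). Substituting in (16), we get, uniformly for $k_0\le m\le n$,
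$$y_{m+1}^{1/2}\le\sum_{i\in I}q_i^{1/4}\big(\pi_{k_0,m}(2^{-i})x_{i,k_0}\big)^{1/2}+o(1)\Big(1+\max_{k\le m}y_k\Big)^{1/2}.\tag{20}$$
For $m=n$ the sum is $o(1)$. Indeed, $\pi_{k_0,n}(2^{-i})\le\exp(-c'n^\eta)$ for some $c'>0$, while $x_{i,k_0}$ grows at most polynomially.

In the online setting, (20) with $m=n$ shows first that $(y_k)$ is bounded and then that it tends to zero. In the finite-horizon setting, the sum is $O(1)$ for all $m$, since $x_{i,1}\le\|w^*\|^2$. This gives boundedness, and the case $m=n$ then gives $y_{n+1}\to0$. $\square$

The last lemma gives the matching growth estimate.

**Lemma 7.** *Let $\sigma>0$, $\gamma_0>0$ and $n\ge2$.*

*(a) If some coordinate of $Z$ has infinite fourth moment, then $V_n=\infty$.*

*(b) Let $\lambda>0$ and $D\succeq0$ satisfy $\|D\|_{\rm HS}=1$, $\lambda D\preceq\Sigma$ and $\operatorname{tr}(\Sigma D^2)\le2\lambda$. Suppose either that the step-sizes are constant, or that $Z$ is finite-dimensional with finite fourth moments and $\Sigma\succeq\lambda I$. If $\gamma_n\mathbb E\langle Z,DZ\rangle^2\ge5\lambda$, then*
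$$V_n\ge\sigma^2\gamma_n^2\lambda^2(1+\gamma_n\lambda)^{n/2}.\tag{21}$$

*(c) Consider a sequence of triples $(Z,D,\lambda)$ as in the first two sentences of (b), with $\mathbb E\langle Z,DZ\rangle^2=\lambda^\alpha a^{1-\alpha}<\infty$. If $\lambda\to0$ and $a/\log(1/\lambda)\to\infty$, then one can choose $n\to\infty$ along the sequence so that $\log V_n/\log n\to\infty$.*

*Proof.* Let $\Phi_k=(I-\gamma_nZ_n\otimes Z_n)\cdots(I-\gamma_{k+1}Z_{k+1}\otimes Z_{k+1})$. For $\beta^*=0$ we have $w_{n+1}=\sum_k\gamma_k\varepsilon_k\Phi_kZ_k$, so
$$V_n=\sigma^2\sum_{k\le n}\gamma_k^2\,\mathbb E\operatorname{tr}(\Sigma\Phi_k\Sigma\Phi_k^*).\tag{22}$$
For $k=n-1$ the expectation is at least $\lambda_l^2\,\mathbb E(1-\gamma_n\langle f_l,X\rangle^2)^2$ for each $l$. This proves (a).

For (b), suppose first that the step-sizes equal $\gamma$. Put $p(k)=\mathbb E\operatorname{tr}(D\Phi D\Phi^*)$, where $\Phi$ is a product of $k$ independent factors $I-\gamma Z\otimes Z$. Then
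$$p(1)=1-2\gamma\operatorname{tr}(\Sigma D^2)+\gamma^2\mathbb E\langle Z,DZ\rangle^2\ge1+\gamma\lambda .$$
The operators $\Phi$ and $\Phi^*$ have the same law. Hence, for independent copies $G,G'$ of $\Phi D\Phi^*$,
$$p(2k)=\mathbb E\operatorname{tr}(GG')=\|\mathbb EG\|_{\rm HS}^2\ge p(k)^2 .$$
If $G$ is not integrable, the inequality follows by truncating $\|G\|_{\rm HS}$ and using monotone convergence. Let $k$ be the largest power of two below $n$, so that $k\ge n/2$. The term of (22) with $k$ factors is at least $\sigma^2\gamma^2\lambda^2p(1)^k$, which gives (21).

In the finite-dimensional case, consider the self-adjoint map $W\mapsto\gamma_n\mathcal Q(W)-\Sigma W-W\Sigma$. Its Rayleigh quotient at $D$ is at least $\lambda$. Passing from $W$ to $|W|$ does not decrease the quotient, so the top eigenvalue has an eigenvector $W\succeq0$. Normalize it by $\operatorname{tr}W=1$.

Since $\gamma_k\ge\gamma_n$ and $\mathcal Q(W)\succeq0$, we have $T_{\gamma_k}W\succeq(1+\gamma_n\lambda)W$. By (14),
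$$\operatorname{tr}(WS_{k+1})\ge(1+\gamma_n\lambda)\operatorname{tr}(WS_k).$$
Now (21) follows from $\operatorname{tr}(WS_2)\ge\sigma^2\gamma_n^2\lambda$ and $\Sigma\succeq\lambda W$.

For (c), take the largest $n$ with $\gamma_0n^{-\mu}\ge5(\lambda/a)^{1-\alpha}$. Then (21) applies, and $n^{1-\mu}\asymp a/\lambda$. It follows that $n\gamma_n\lambda\asymp a$ and $\log(1/\lambda)\lesssim\log n=o(a)$. So $\log V_n\gtrsim a$. $\square$

*Proof of Theorem 1.* Assume (B1). Lemma 3 with $\theta=0$ gives (c), and it gives $B_n(L_K,\beta)\lesssim\|\beta\|^2$ on all of $\mathcal K$.

By the polar decomposition of $L_C^{1/2}L_K^{1/2}$, every slope in $\mathcal H_K$ satisfies (A1) for all $\theta\le1/2$. Lemma 3 with one small $\theta>0$ therefore shows that $V_n\to0$, and that $B_n\to0$ on $\mathcal H_K$. If $L_K$ is injective, then $\mathcal H_K$ is dense. The seminorms $B_n^{1/2}$ are uniformly bounded, so $B_n\to0$ everywhere. This proves (b).

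Now suppose that (B1) fails, and fix $\gamma_0>0$. In the complete metric space $\mathcal K_\delta\times L^2(\mathcal T)$, the sets
$$U_N=\{(L_K,\beta):B_n(L_K,\beta)>N\text{ for some }n\ge N\}$$
are open by lower semicontinuity. They are dense by Lemma 4, the density of finite-rank operators, and the inequality
$$B_n(L_K,\beta+h)+B_n(L_K,\beta-h)\ge2B_n(L_K,h).$$
Mercer kernels are dense in $\mathcal K_\delta$. So every $U_N$ contains a Mercer kernel paired with a slope of norm less than one, and (c) fails.

The injective operators form a dense $G_\delta$ subset of $\mathcal K_\delta$. Density is clear. For the $G_\delta$ property, fix an orthonormal basis $\{\phi_i\}$. By weak compactness, $L_K$ is injective exactly when
$$\min\{\langle x,L_Kx\rangle:\|x\|\le1,\ \langle x,\phi_i\rangle\ge1/j\}>0\quad\text{for all }i,j,$$
and each of these conditions is open. By Baire's theorem, $\bigcap_NU_N$ contains a pair with injective $L_K$. For this pair $\limsup_n\mathbb E\mathcal E_{n+1}=\infty$, so (b) fails. $\square$

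*Proof of Theorem 2.* For $\theta<1/2$, the bound (3) follows from Lemma 3, since $\tau_{n+1}\ge\gamma_0n^{1-\mu}$.

Let $\theta\ge1/2$ in the finite-horizon setting, and put $h_k=\mathbb E\|\beta_k-\beta^*\|^2$. Here $\alpha=0$, so $s_{k,l}\lesssim\|f_l\|^2(h_k+\sigma^2)$. Since $\sum_{k\le n}\gamma_k^2\le\gamma_0^2$, relations (9) and (12) give
$$h_{m+1}\lesssim R+\gamma_0^2\max_{k\le m}h_k .$$
Hence $h_k\lesssim R$ for small $\gamma_0$. Then (8), (11) and (12) give $\mathbb E\mathcal E_{n+1}\lesssim R(\tau_{n+1}^{-2\theta}+\gamma_n)$, which is (3).

Conversely, suppose that (B1) fails, and use the construction in Lemma 4 with $L_0=0$. The matrix $\Sigma=J^*L_CJ$ is invertible. By polar decomposition, the slope $Jw$ satisfies (A1) with $\|g^*\|^2=\langle w,\Sigma^{1-2\theta}w\rangle$.

In Case 1, the left side of (3) is infinite. In Case 2, we have $\|w\|^2\asymp1/b$, and $w$ is supported on eigenvalues of order $b$. Hence $\|g^*\|^2\asymp b^{-2\theta}\asymp n^\mu$. The right side of (3) stays bounded while the left side tends to infinity.

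Finally, approximate the finitely many $f_l$ by continuous functions, keeping $w$ and $n$ fixed. The right side of (3) is continuous under this approximation, and the left side is lower semicontinuous. So the violation persists for a Mercer kernel. $\square$

*Proof of Theorem 3.* (a) Let $c_i=\operatorname{tr}(JP_iJ^*)$, so that $\sum_ic_i\le1$. Take $D$ as in the definition of $q_i$. Let $\{x_l\}$ be an orthonormal eigenbasis of $D$ in $\operatorname{ran}P_i$, and put $v_l=Jx_l$. Then $b(v_l)\asymp2^{-i}$ and $\sum_l\|v_l\|^2=c_i$.

By homogeneity and $\|v_l\|\le1$, condition (B2) gives $Q(v_l,v_l)\lesssim\|v_l\|^22^{-i\alpha}i^{1-\alpha}$. The Minkowski and Cauchy–Schwarz inequalities then give
$$\mathbb E\langle Z,DZ\rangle^2\le\sum_lQ(v_l,v_l)\lesssim c_i2^{-i\alpha}i^{1-\alpha}.$$
Thus $a_i\lesssim ic_i$, and (15) holds in both settings, uniformly on $\mathcal K$. By Lemma 6, the $y_k$ are bounded for small $\gamma_0$.

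Condition (B2) also implies $Q(f_l,f_l)\lesssim\|f_l\|^4$. So (10) yields
$$s_{k,l}\le\sigma^2\lambda_l+Q(f_l,f_l)^{1/2}y_k\lesssim\|f_l\|^2 .$$
Apply (8), then (12) with $\theta=1/2$, and Lemma 2 with $\varrho=\mu/(1-\mu)$. We obtain $\mathbb E\mathcal E_{n+1}\lesssim\tau_{n+1}^{-1}+\tau_{n+1}^{-\varrho}\lesssim n^{-\mu}$.

(b) The sets $\{L_K\in\mathcal K:V_n(L_K)>n^N\text{ for some }n\ge N\}$ are open. As in the proof of Theorem 1, it suffices to show that they are dense. Let $L_0=\sum_{l\le r}f_l\otimes f_l$ be as in (6), with trace less than one. If $Q(v,v)=\infty$ for some $v$, apply Lemma 7(a) to $L_0+\epsilon\,v\otimes v$.

Otherwise $Q(v,v)\lesssim\|v\|^4$. There is then a bounded sequence of functions $v$ with $b(v)\to0$ and
$$\frac{Q(v,v)}{b(v)^\alpha\log^{1-\alpha}(1/b(v))}\to\infty .$$
Replace $v$ by its residual after regression on the $f_l$. This changes $Q(v,v)^{1/4}$ by $O(b(v)^{1/2})$ and does not increase $b(v)$. The denominator is increasing for small $b(v)$, so the limit persists.

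Fix a small $\epsilon>0$ and take $L_K=L_0+\epsilon\,v\otimes v$. Let $\lambda=\epsilon b(v)$, and let $D$ be the projection onto the new coordinate. Eventually $\Sigma\succeq\lambda I$, and $\mathbb E\langle Z,DZ\rangle^2=\epsilon^2Q(v,v)$. Lemma 7(c) proves density. Since $\mathbb E\mathcal E_{n+1}\ge V_n$ for every slope, (4) follows. $\square$

*Proof of Theorem 4.* Condition (5) is the finite-horizon form of (15), so Lemma 6 gives convergence.

Suppose that (5) fails. If some $q_i$ is infinite, then one of the finitely many coordinates of $P_iZ$ has infinite fourth moment, and Lemma 7(a) applies. Otherwise $a_i/i\to\infty$ along a subsequence. For these $i\ge2$, take $\lambda=2^{-i}$ and let $D$ attain $q_i$. Then $\|D\|_{\rm HS}=1$, $\lambda D\preceq\lambda P_i\preceq\Sigma$ and $\operatorname{tr}(\Sigma D^2)\le2\lambda$. Lemma 7(c) gives (4). $\square$
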